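\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bba}{\mathbb{A}}
\newcommand{\cQ}{\mathfrak{Q}}
\newcommand{\cP}{\mathfrak{P}}
\newcommand{\cM}{\mathfrak{M}}
\newcommand{\cB}{\mathfrak{B}}
\newcommand{\cG}{\mathfrak{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
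\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\Static}{\mathrm{OPT}_{\rm static}}
\newcommand{\Dual}{\mathrm{OPT}_{\rm dual}}
\newcommand{\Game}{}
\renewcommand{\Game}{\mathrm{OPT}_{\rm game}}

\begin{document}

\title{\bf Rectangularity and noise complexity of distributionally robust optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite Markov Decision Process (MDP) can be written in many ways as an optimal control model driven by noise. We ask when the state equation can be chosen so that a static adversary, who only selects the distribution of the noise at each stage, is as strong as the adversary of the rectangular MDP. The costs depend on states and actions only, the state equation is fixed before the costs, and the ambiguity creates no new transitions. Let there be $N$ state-action pairs and $m$ next states, and let each transition probability be uncertain within relative error $\e\le 1/4$. We determine the worst-case order of the logarithm of the number of noise values needed. It is $\e^2N$ for $(\mathrm{s,a})$-rectangularity. It is $\e m\log(1+\e m)$ for the static formulation to be solved by the non-randomized dynamic equations, and $\e m\log(1+\e m^{2/3})$ for it to be just as conservative as the MDP, or more. These orders are attained for every kernel, up to an additive term $O(\log(Nm))$, and are necessary for an explicit kernel with $N=m^2$ and $m$ large. If the noise and the MDP carry the same Average Value-at-Risk, of a fixed level, then the share of the risk aversion that the best state equation preserves is of worst-case order $m^{-5/6}$, regardless of the horizon.
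\end{abstract}

{\bf Keywords:} stochastic optimal control, distributional robustness, rectangularity, static and game formulations, risk measures, lower bounds

\section{Introduction}\label{sec-intr}

Consider the finite horizon Stochastic Optimal Control (SOC) problem
\begin{equation}\label{soc}
\min_{\pi\in\Pi}\ \bbe^{\pi}\Big[\sum_{t=1}^T c_t(s_t,a_t)+c_{T+1}(s_{T+1})\Big],
\qquad s_{t+1}=F_t(s_t,a_t,\xi_t).
\end{equation}
States, actions and noise variables take finitely many values. The initial state has distribution $\nu$, the variables $\xi_t$ are independent with distributions $Q_t$, and $\Pi$ consists of the randomized Markovian policies. Let $J(\pi,Q_1,\dots,Q_T)$ be the objective in \eqref{soc}, and suppose that $Q_t$ is only known to lie in a convex closed set $\cQ_t$. The static formulation and its dual have the optimal values
\[
\Static:=\min_{\pi\in\Pi}\max_{Q_1,\dots,Q_T}J,\qquad
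\Dual:=\max_{Q_1,\dots,Q_T}\min_{\pi\in\Pi}J,\qquad Q_t\in\cQ_t.
\]
In the game formulation the adversary (the nature) may let $Q_t$ depend on $s_t$. The corresponding min-max value is denoted $\Game$.

For MDPs, the static formulation admits dynamic equations when the ambiguity sets are rectangular in one of several senses \cite{goyal,iyengar,nilim,wiesemann}. Li and Shapiro \cite{LS} explained this by a single condition. If the nature has a worst-case kernel that does not depend on the current state, then the static and game formulations are equivalent. Grand-Cl\'ement, Si and Wang \cite{GSW} showed that simultaneous solvability conditions of this type characterize the sets compatible with dynamic programming.

The SOC model is where this theory meets an obstacle. All states and actions share one noise variable, and \cite[Section 6]{LS} shows that for injective $F_t$ the induced set of kernels is rectangular only if $\cQ_t$ is a singleton. The game formulation of the SOC model is studied further in \cite{SL}. For monotone models with spectral risk measures, the worst case can be chosen independently of the policy \cite{BG}. An MDP, however, does not determine its state equation. The modeler is free to choose the noise space and the way in which the transitions from different states are coupled. To our knowledge, it has not been determined how much of the obstacle this freedom removes.

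We answer this question in the worst case over the reference kernel. Fix a stage with $N$ state-action pairs, $m$ next states and noise space $\Xi$. Require the model to allow a relative error $\e\le1/4$ in each transition probability, without creating new transitions. The following orders of $\log|\Xi|$ are sufficient for every kernel, up to an additive $O(\log(Nm))$, and necessary for an explicit kernel with $N=m^2$ and $m$ large.
\begin{center}
\begin{tabular}{ll}
\hline
Requirement & Order of $\log|\Xi|$\\
\hline
The induced set of kernels is $(\mathrm{s,a})$-rectangular & $\e^2N$\\
The non-randomized dynamic equations give $\Static$ & $\e m\log(1+\e m)$\\
$\Static$ is at least the value of the $\e$-robust MDP & $\e m\log(1+\e m^{2/3})$\\
\hline
\end{tabular}
\end{center}
The last two requirements are imposed for all costs of the form \eqref{soc} and all initial distributions. With one action per state, the second one is precisely the equivalence of the static and game formulations. Thus the equivalence theorem of \cite{LS} does extend to nontrivial SOC models of every MDP. For fixed $\e$ this takes $e^{\Theta(m\log m)}$ noise values in our example, whereas rectangularity takes $e^{\Theta(m^2)}$.

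The first line of the table is essentially the bound of Ambainis, Nayak, Ta-Shma and Vazirani \cite{ANTV} for classical random access codes. The other two lines are our main contribution. They amount to encoding a ranking of $m$ items so that {\em every} pair can be compared with advantage $\e$. This differs from lossy compression of permutations \cite{WMW}, which controls the total number of wrong comparisons.

The material is arranged as follows. Section \ref{sec-model} defines the three requirements and states the main theorem. Section \ref{sec-lower} derives the lower bounds from the $\ell^p$ boundedness of the discrete Hilbert transform. Section \ref{sec-upper} constructs models that attain them. Section \ref{sec-risk} treats the risk averse setting, where the ambiguity set is prescribed and only the state equation is free. For the Average Value-at-Risk and related measures, the share of the risk aversion that can be preserved has worst-case order $m^{-5/6}$.

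We write $[m]=\{1,\dots,m\}$, $\delta_i$ for the unit mass at $i$, $\one$ for the vector of ones, and $\KL$ for the Kullback--Leibler divergence. Logarithms are natural and $\sgn 0=0$. The letter $C$ stands for a universal positive constant, whose value may change from line to line.

\section{Control models of a transition kernel}\label{sec-model}

We look at one stage and drop the index $t$. Let $\X$ be the set of state-action pairs, $N:=|\X|$, and let $[m]$, $m\ge2$, be the set of next states. The reference kernel $\bbp$ has rows $p_x:=\bbp(\cdot|x)$, $x\in\X$. Given a map $F:\X\times\Xi\to[m]$ and a distribution $Q$ on $\Xi$, let $P^Q_x$ be the distribution of $F(x,\xi)$ when $\xi\sim Q$.

\begin{definition}
A {\em realization} of $\bbp$ consists of a finite set $\Xi$, a distribution $Q_0$ with support $\Xi$, and a map $F$ such that $P^{Q_0}_x=p_x$ for all $x\in\X$. A {\em model} of $\bbp$ is a realization together with a nonempty convex closed set $\cQ$ of distributions on $\Xi$. Its {\em marginals} are the sets $\cP_x:=\{P_x^Q:Q\in\cQ\}$, and its {\em radius} is
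\[
r(\cQ):=\inf_{Q^*}\sup_{Q\in\cQ}\KL(Q\|Q^*).
\]
\end{definition}

Taking $Q^*$ uniform shows that $r(\cQ)\le\log|\Xi|$. For a probability vector $p$, let $\cB_\e(p)$ be the set of probability vectors $q$ with $|q_i-p_i|\le\e p_i$ for all $i$. A model has {\em level} $\e$ if $\cP_x\supset\cB_\e(p_x)$ for all $x\in\X$.

\begin{definition}\label{def-dom}
A model {\em dominates} compact sets $\cM_x$, $x\in\X$, of probability vectors if for every $V\in\bbr^m$ there is one $Q\in\cQ$ such that
\begin{equation}\label{dom}
\langle P^Q_x,V\rangle\ge\max_{q\in\cM_x}\langle q,V\rangle\quad\text{for all }x\in\X.
\end{equation}
The model is {\em $\e$-dominating} if it dominates the sets $\cB_\e(p_x)$, and {\em exact} if it dominates its own marginals. It is {\em rectangular} if $\{P^Q:Q\in\cQ\}=\prod_{x\in\X}\cP_x$.
\end{definition}

A rectangular model is exact, and an exact model of level $\e$ is $\e$-dominating. If a model dominates the sets $\cM_x$, then $\cP_x\supset\cM_x$, by comparison of support functions. Exactness is Assumption 2.1(b) of \cite{LS}, required for all value functions.

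To interpret these notions, take sets $\cM^t_x$ at every stage. The $(\mathrm{s,a})$-rectangular MDP with these sets has the dynamic equations $W_{T+1}=c_{T+1}$ and
\begin{equation}\label{dyn}
W_t(s)=\min_a\Big\{c_t(s,a)+\max_{q\in\cM^t_{s,a}}\langle q,W_{t+1}\rangle\Big\},\quad t=T,\dots,1.
\end{equation}
Let $\overline W_t$ be the solution when the $\cM^t_x$ are the marginals of the models. In that case \eqref{dyn} are the usual non-randomized dynamic equations of the SOC problem. The next statement is a variant of the criteria in \cite{GSW,LS}.

\begin{proposition}\label{pr-values}
{\rm (i)} If the model of each stage $t$ dominates the sets $\cM_x^t$, then for all costs and all $\nu$,
\begin{equation}\label{chain}
\langle\nu,W_1\rangle\le\Dual\le\Static\le\Game\le\langle\nu,\overline W_1\rangle.
\end{equation}
In particular, $\Dual=\Static=\Game=\langle\nu,\overline W_1\rangle$ if all the models are exact.

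{\rm (ii)} If a model does not dominate the sets $\cM_x$, then there are $c_1,c_2$ and $\nu$ such that the problem with $T=1$ has $\Static<\langle\nu,W_1\rangle$.
\end{proposition}

\begin{proof}
(i) Let $Q_t$ satisfy \eqref{dom} for $V=W_{t+1}$. By backward induction, the ordinary MDP with kernels $P^{Q_t}$ has value functions at least $W_t$. This is the first inequality. The second is weak duality, and the third holds because the nature has more policies in the game. For the last one, let the controller use the minimizing actions in the equations for $\overline W_t$.

(ii) Let $V$ be such that no $Q\in\cQ$ satisfies \eqref{dom}. Put $c_2:=V$ and $c_1(x):=-\max_{q\in\cM_x}\langle q,V\rangle$, so that $W_1\equiv0$. By compactness, $\max_{Q\in\cQ}\min_x\{c_1(x)+\langle P_x^Q,V\rangle\}<0$. The minimax theorem gives a distribution $\mu$ on $\X$ with
\[
\max_{Q\in\cQ}\sum_{x}\mu(x)\big\{c_1(x)+\langle P_x^Q,V\rangle\big\}<0.
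\]
It remains to factor $\mu(s,a)=\nu(s)\pi(a|s)$.
\end{proof}

With one action per state we have $\Game=\langle\nu,\overline W_1\rangle$. Exactness is then necessary and sufficient for $\Static=\Game$ to hold for all costs and all $\nu$.

\begin{example}\label{ex}
{\rm
There are $m$ states and $m$ actions. Action $a$ is a request to move to state $a$, and it is granted with probability $1/2$. That is,
\begin{equation}\label{hard}
\X=[m]^2,\qquad p_{(s,a)}=\tfrac12(\delta_s+\delta_a).
\end{equation}
The obvious realization uses a single coin. It is not $\e$-dominating for any $\e>0$, because the pairs $(s,a)$ and $(a,s)$ need the coin to be biased in opposite directions. Definition \ref{def-dom} depends only on the rows of the kernel, so we may also read \eqref{hard} as a stage with $m^2$ states and one action.
}\hfill$\square$
\end{example}

Define
\[
R_{\rm rect}:=\e^2N,\qquad R_{\rm exact}:=\e m\log(1+\e m),\qquad R_{\rm dom}:=\e m\log(1+\e m^{2/3}).
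\]

\begin{theorem}\label{th-main}
There are universal constants $C$ and $m_0$ such that the following holds. Let the property in question be rectangularity, exactness or $\e$-domination, and let $R$ be $R_{\rm rect}$, $R_{\rm exact}$ or $R_{\rm dom}$, respectively.
\begin{itemize}
\item[{\rm (i)}] Let $m\ge m_0$ and $\e\in(0,1]$. Every model of the kernel \eqref{hard} that has level $\e$ and the property satisfies $\log|\Xi|\ge r(\cQ)\ge R/C$.
\item[{\rm (ii)}] Let $\e\in(0,1/4]$. Every kernel has a model of level $\e$ with the property and with
\[
\log|\Xi|\le C\big(R+\log(Nm)\big).
\]
For rectangularity and exactness, the model can be chosen with $\cP_x\subset\cB_{2\e}(p_x)$ for all $x$.
\end{itemize}
\end{theorem}

Part (i) bounds the radius. Hence a Kullback--Leibler ball of radius less than $R/C$ cannot have the property, however large the noise space is.

\begin{remark}
{\rm
Two conventions matter here. First, $Q_0$ has support $\Xi$, so every $P^Q_x$ is absolutely continuous with respect to $p_x$. Without this restriction, the contamination set $\{((1-\e)p_x+\e w)_{x\in\X}\}$, with $w$ an arbitrary probability vector, would be exact with polynomially many noise values. Second, the costs do not depend on the next state. The same restriction is made in \cite{LS} for $\mathrm{r}$-rectangular sets. Without it, only rectangular sets are compatible with dynamic programming \cite{GSW}.
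}\hfill$\square$
\end{remark}

\section{Lower bounds}\label{sec-lower}

In this section we prove Theorem \ref{th-main}(i). Fix a model of the kernel \eqref{hard} of level $\e$. For $i\ne j$, the value $F((i,j),\xi)$ is either $i$ or $j$. Put $A_{ij}(\xi):=1$ in the first case and $A_{ij}(\xi):=-1$ in the second. Then
\begin{equation}\label{pair}
\langle P^Q_{(i,j)},V\rangle=\tfrac12(V_i+V_j)+\tfrac12(V_i-V_j)\,\bbe_Q[A_{ij}],
\end{equation}
and $\cB_\e(p_{(i,j)})$ corresponds to $\bbe_Q[A_{ij}]\in[-\e,\e]$.

We use a standard bound on the radius. Let $\omega$ be a random index with finitely many values, let $Q_\omega\in\cQ$, and let $Z_\omega:\Xi\to\bbr$. The Gibbs variational inequality states that $\bbe_{Q_\omega}[Z_\omega]\le\KL(Q_\omega\|Q^*)+\log\bbe_{Q^*}[e^{Z_\omega}]$. Averaging over $\omega$ and applying Jensen's inequality, we get
\begin{equation}\label{gibbs}
r(\cQ)\ge\bbe_\omega\bbe_{Q_\omega}[Z_\omega]-\max_{\xi\in\Xi}\log\bbe_\omega\big[e^{Z_\omega(\xi)}\big].
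\end{equation}

The rectangular case follows at once (cf.\ \cite[Theorem 2.1]{ANTV}). Let $\omega_{ij}$, $i\ne j$, be independent uniform signs. Choose $Q_\omega$ with $\bbe_{Q_\omega}[A_{ij}]=\e\omega_{ij}$, and put $Z_\omega:=\e\sum_{i\ne j}\omega_{ij}A_{ij}$. Since $\cosh\e\le e^{\e^2/2}$, \eqref{gibbs} yields $r(\cQ)\ge\e^2m(m-1)/2$.

In the other two cases the directions of the biases come from a vector $V$, and so they are strongly dependent. We will weight the pair $(i,j)$ roughly by $1/(V_i-V_j)$. Every dyadic range of differences then adds the same amount to the first term of \eqref{gibbs}, while cancellations control the second term.

\subsection{An exponential moment bound}

For a $K\times K$ matrix $H$ with entries $H(k,l)$, put
\[
\eta(H):=\|H\one\|_\infty,\qquad\Lambda(H):=\frac1K\sum_{k,l}H(k,l)\sgn(k-l).
\]
We call $H$ {\em admissible} if it is antisymmetric, $\eta(H)\le1$, and $\|Hz\|_p\le8p\|z\|_p$ for all $p\ge2$ and $z\in\bbr^K$.

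\begin{lemma}\label{lem-mgf}
Let $H$ be admissible, $\eta:=\eta(H)$, and let $b$ be a positive integer such that $n:=Kb$ is even. Let $I,J$ be disjoint sets of size $n$. Let $V_i$, $i\in I$, be independent and uniform on $[K]$. Independently, let $(V_j)_{j\in J}$ be uniform among the vectors that take each value in $[K]$ exactly $b$ times. For fixed numbers $A_{ij}\in[-1,1]$, put
\begin{equation}\label{stat}
Z:=\frac1b\sum_{i\in I,\,j\in J}A_{ij}H(V_i,V_j).
\end{equation}
Then $\log\bbe[e^{\lambda Z}]\le C\lambda^2(K+n\eta^2)$ for $0\le\lambda\le\lambda_0$, where $\lambda_0>0$ is universal.
\end{lemma}

\begin{proof}
For $i\in I$ and $l\in[K]$, put
\[
\alpha_i:=\frac1n\sum_{j\in J}A_{ij},\qquad z_i(l):=\frac1b\sum_{j\in J:\,V_j=l}(A_{ij}-\alpha_i),\qquad f_i:=\alpha_iH\one+Hz_i.
\]
Then $\|z_i\|_\infty\le2$ and $Z=\sum_{i\in I}f_i(V_i)$.

{\em Step 1: the vectors $z_i$ are subgaussian.} Fix $v\in\bbr^K$ and put $\tau_j:=v(V_j)/b$, so that $\sum_j\tau_j^2=\|v\|_2^2/b$. We have
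\[
\langle v,z_i\rangle=\frac1n\sum_{j<j'}(\tau_j-\tau_{j'})(A_{ij}-A_{ij'}).
\]
This is the average, over all perfect matchings $\mathcal M$ of $J$, of
\[
\frac{n-1}{n}\sum_{\{j,j'\}\in\mathcal M}(\tau_j-\tau_{j'})(A_{ij}-A_{ij'}).
\]
For fixed $\mathcal M$, exchanging $V_j$ and $V_{j'}$ within a matched pair preserves the distribution and flips the sign of one summand. We may therefore insert independent uniform signs. The exponential moment of the last display is then at most the expectation of $\exp(2\sum_{\mathcal M}(\tau_j-\tau_{j'})^2)\le\exp(4\sum_j\tau_j^2)$. By Jensen's inequality,
\begin{equation}\label{subg}
\bbe\big[e^{\langle v,z_i\rangle}\big]\le e^{4\|v\|_2^2/b}.
\end{equation}
Apply this to $v=\sqrt{2ub}\,g$, where $g$ is a standard Gaussian vector, and integrate over $g$. For $0\le u\le1/32$ we obtain
\begin{equation}\label{square}
\bbe\big[e^{ub\|z_i\|_2^2}\big]\le\bbe\big[e^{8u\|g\|_2^2}\big]=(1-16u)^{-K/2}\le e^{16uK}.
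\end{equation}

{\em Step 2: averaging over $I$.} Condition on $(V_j)_{j\in J}$. For integers $p\ge2$, admissibility gives
\[
\|f_i\|_p^p\le2^p\big(K\eta^p+(8p)^p\,2^{p-2}\|z_i\|_2^2\big)\le(32p)^p\big(K\eta^2+\|z_i\|_2^2\big).
\]
Put $C_1:=2(32e)^2$ and $\lambda_0:=(64C_1)^{-1/2}$. Since $p^p/p!\le e^p$, we have $\sum_{p\ge2}(32p\lambda)^p/p!\le C_1\lambda^2$ for $\lambda\le\lambda_0$. By antisymmetry, $\langle\one,f_i\rangle=-\langle H\one,z_i\rangle$. Expanding the exponential, we get
\[
\frac1K\sum_{k=1}^Ke^{\lambda f_i(k)}\le1+\frac{U_i}{n}\le e^{U_i/n},\qquad
U_i:=-\lambda b\langle H\one,z_i\rangle+C_1\lambda^2\big(n\eta^2+b\|z_i\|_2^2\big).
\]
Hence the conditional expectation of $e^{\lambda Z}$ is at most $\exp(\frac1n\sum_iU_i)\le\frac1n\sum_ie^{U_i}$.

{\em Step 3: averaging over $J$.} Apply the Cauchy--Schwarz inequality to $e^{U_i}$. Use \eqref{subg} with $v=-2\lambda bH\one$, and \eqref{square} with $u=2C_1\lambda^2\le1/32$. Since $b\|H\one\|_2^2\le n\eta^2$, this gives
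\[
\bbe[e^{U_i}]\le\exp\big((C_1+8)\lambda^2n\eta^2+16C_1\lambda^2K\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr-test}
Let $H$ be admissible, of even order $K\le m/4$, with $\Lambda:=\Lambda(H)>0$. Suppose that either {\rm (a)} the model is exact, or {\rm (b)} it is $\e$-dominating and $H(k,l)\ge0$ for $k>l$. Then
\begin{equation}\label{test}
r(\cQ)\ge\frac{\e m\Lambda}{C}\min\Big\{1,\frac{\e m\Lambda}{K+m\,\eta(H)^2}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Take $b:=\lfloor m/(2K)\rfloor$, so that $m/4\le n=Kb\le m/2$. Choose disjoint $I,J\subset[m]$ of size $n$. Draw $V$ as in Lemma \ref{lem-mgf}, with zeros outside $I\cup J$, and let $Q_V$ be given by \eqref{dom}. Define $Z_V(\xi)$ by \eqref{stat} with $A_{ij}=A_{ij}(\xi)$. Each pair $(V_i,V_j)$, $i\in I$, $j\in J$, is uniform on $[K]^2$. Therefore
\[
\bbe_V[H(V_i,V_j)]=0,\qquad\bbe_V[H(V_i,V_j)\sgn(V_i-V_j)]=\Lambda/K.
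\]
Pairs with $V_i=V_j$ do not contribute to $Z_V$, since $H$ has zero diagonal.

In case (a), the range of $\bbe_Q[A_{ij}]$ over $\cQ$ is an interval $[\gamma_{ij}-\beta_{ij},\gamma_{ij}+\beta_{ij}]$ with $\beta_{ij}\ge\e$. By \eqref{pair}, $\bbe_{Q_V}[A_{ij}]=\gamma_{ij}+\beta_{ij}\sgn(V_i-V_j)$ whenever $V_i\ne V_j$. In case (b), \eqref{pair} gives $\sgn(V_i-V_j)\bbe_{Q_V}[A_{ij}]\ge\e$ whenever $V_i\ne V_j$, and $H(k,l)\sgn(k-l)\ge0$ for all $k,l$. In both cases,
\[
\bbe_V\bbe_{Q_V}[Z_V]\ge\frac{n^2}{b}\cdot\frac{\e\Lambda}{K}=\e n\Lambda.
\]
Now \eqref{gibbs}, applied to $\lambda Z_V$, and Lemma \ref{lem-mgf} yield
\[
r(\cQ)\ge\lambda\e m\Lambda/4-C\lambda^2\big(K+m\,\eta(H)^2\big),\qquad0\le\lambda\le\lambda_0.
\]
Maximizing over $\lambda$ gives \eqref{test}.
\end{proof}

\subsection{Choice of the matrix}

We use the following form of the theorem of M.~Riesz and Titchmarsh, with the constant from \cite{BK}. For $p\ge2$, convolution with the sequence $1/d$, $d\ne0$, has norm at most $\pi\cot(\pi/(2p))\le2p$ on real $\ell^p(\bbz)$. For an integer $D\ge2$, put
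\[
h_D(d):=\frac{(1-|d|/D)_+}{d}\quad(d\ne0),\qquad h_D(0):=0.
\]
The factor $(1-|d|/D)_+$ is an average of the characters $e^{\mathrm{i}d\vartheta}$ with respect to the Fej\'er kernel, which is a probability density. Modulation does not change the norm of a convolution on complex $\ell^p$, and that norm is at most twice the real one. Hence convolution with $h_D$ has norm at most $4p$. Moreover,
\begin{equation}\label{harm}
\sum_{d=1}^{D-1}h_D(d)=\sum_{d=2}^D\frac1d\ge\frac12\log D.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-main}(i)]
The rectangular case was treated above.

{\em Exact models.} Put $u:=\e m$, $D:=2+\lfloor\sqrt u\rfloor$ and $K:=4D$. Then $K\le m/4$ for large $m$. Define
\[
H(k,l):=\sum_{j\in\bbz}h_D(k-l+jK),\qquad k,l\in[K].
\]
This matrix is antisymmetric and $\eta(H)=0$. The vector $Hz$ is a restriction of the convolution of $h_D$ with three consecutive copies of $z$. So $\|Hz\|_p\le3^{1/p}\,4p\|z\|_p$, and $H$ is admissible. Fix $0<d<D$. Among the $K$ pairs with $k-l\equiv d\pmod K$, exactly $d$ have $k<l$. Thus by \eqref{harm},
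\[
\Lambda(H)=\frac2K\sum_{d=1}^{D-1}(K-2d)h_D(d)\ge\frac12\log D.
\]
Also $K+m\,\eta(H)^2\le12\max\{1,u\}$.

{\em Dominating models.} Negative weights below the diagonal are now forbidden, so we damp the matrix near the ends of $[K]$ instead of making it periodic. Put
\[
u:=\e m^{2/3},\qquad D:=2+\lfloor\sqrt u\rfloor,\qquad K:=8\big\lceil(mD^2)^{1/3}\big\rceil.
\]
Since $D\le3m^{1/3}$, we have $8D\le K\le m/4$ for large $m$. Let $w_k:=(1-|1-2k/K|)_+$ for $k\in\bbz$, and define
\[
H(k,l):=w_kw_l\,h_D(k-l),\qquad k,l\in[K].
\]
The sequence $w$ takes values in $[0,1]$, vanishes outside $[K]$, and has Lipschitz constant $2/K$. Hence
\[
|(H\one)_k|\le\sum_{d=1}^{D-1}h_D(d)\,|w_{k-d}-w_{k+d}|\le\frac{4D}K\le\frac12.
\]
So $H$ is admissible, and $H(k,l)\ge0$ for $k>l$. If $K/4\le k\le3K/4$ and $|k-l|<D$, then $w_kw_l\ge1/8$. Summing over these $k$ and using \eqref{harm} gives $\Lambda(H)\ge\frac1{16}\log D$. Finally,
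\[
K+m\,\eta(H)^2\le K+\frac{16mD^2}{K^2}\le Cm^{1/3}\max\{1,u\}.
\]

In both cases $K+m\,\eta(H)^2\le C\e m/\min\{1,u\}$ and $\Lambda(H)\ge\frac1{16}\log D$. Proposition \ref{pr-test} therefore gives
\[
r(\cQ)\ge\frac1C\,\e m\min\{1,u\}\log D.
\]
If $u\le1$, then $u\log D\ge(\log2)\log(1+u)$. If $u>1$, then $\log D\ge\frac12\log(1+u)$. Thus $r(\cQ)\ge\e m\log(1+u)/C$, as claimed.
\end{proof}

\section{Construction of control models}\label{sec-upper}

In this section we prove Theorem \ref{th-main}(ii). We begin by reducing an arbitrary kernel to pairwise comparisons.

\subsection{Two draws and a comparison}

Let $\bba$ be the set of antisymmetric $m\times m$ matrices with entries in $[-1,1]$. Given $A\in\bba$ and a probability vector $p$, draw $i$ and $j$ independently from $p$. Keep $i$ with probability $(1+A_{ij})/2$, and keep $j$ otherwise. The outcome has distribution $p^A$, where $p^A_i=p_i(1+(Ap)_i)$. This vector is affine in $A$, and
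\begin{equation}\label{gini}
\langle p^A,V\rangle=\langle p,V\rangle+\frac12\sum_{i,j}p_ip_jA_{ij}(V_i-V_j).
\end{equation}
For $\beta\in(0,1]$ put $\cG_\beta(p):=\{p^A:A\in\beta\bba\}$. By \eqref{gini}, this is the dual set of the risk measure given by the mean plus a multiple of Gini's mean difference. We have
\begin{equation}\label{sandwich}
\cB_{\beta/2}(p)\subset\cG_\beta(p)\subset\cB_\beta(p).
\end{equation}
The second inclusion is clear. For the first, write $q_i=p_i(1+h_i)$ with $|h_i|\le\beta/2$ and $\langle p,h\rangle=0$, and take $A_{ij}=h_i-h_j$.

A {\em ranking} is a bijection $\sigma:[m]\to\{0,\dots,m-1\}$. Put $S^\sigma_{ij}:=\sgn(\sigma_i-\sigma_j)$. Given $V$, choose $\sigma$ such that $V_i>V_j$ implies $\sigma_i>\sigma_j$. Then \eqref{gini} shows that for $A\in\bba$,
\begin{equation}\label{margin}
A_{ij}S^\sigma_{ij}\ge\beta\ \text{ for all }i\ne j\quad\Longrightarrow\quad
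\langle p^A,V\rangle\ge\max_{q\in\cG_\beta(p)}\langle q,V\rangle\ \text{ for all }p.
\end{equation}

\begin{lemma}\label{lem-real}
Let $Y_\omega\in\bba$, $\omega\in\Omega$, be a finite family, and let $\lambda^0$ be a positive probability vector with $\sum_\omega\lambda^0_\omega Y_\omega=0$. Then every kernel has a realization with $|\Xi|\le Nm|\Omega|$ and the following property. There is a linear map $\lambda\mapsto Q_\lambda$, from distributions on $\Omega$ to distributions on $\Xi$, such that $Q_{\lambda^0}=Q_0$, the density $Q_\lambda/Q_0$ takes the values $\lambda_\omega/\lambda^0_\omega$, and
\[
P_x^{Q_\lambda}=p_x^A\quad\text{for all }x\in\X,\qquad\text{where }A=\sum_\omega\lambda_\omega Y_\omega.
\]
\end{lemma}

\begin{proof}
Any kernel is a mixture of at most $Nm$ maps $f:\X\to[m]$. To see this, sample all rows by inverse transform from one uniform variable, and note that there are at most $N(m-1)$ breakpoints. Write the kernel $x\mapsto p_x^{Y_\omega}$ as such a mixture, with positive weights $\mu_\omega(f)$. Let $\Xi$ consist of the resulting pairs $(\omega,f)$. Put $F(x,(\omega,f)):=f(x)$ and $Q_\lambda(\omega,f):=\lambda_\omega\mu_\omega(f)$.
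\end{proof}

\subsection{Polytopes with few vertices}

The next lemma is a form of the random access codes of \cite[Theorem 2.2]{ANTV}. We prove it by the sampling argument used for $\epsilon$-nets \cite{HW}.

\begin{lemma}\label{lem-code}
For $d\ge1$ and $\rho\ge0$, there is a set $\Y\subset\{-1,1\}^d$ with $|\Y|\le145(d+1)^2e^\rho$ whose convex hull contains every $u\in\bbr^d$ with $\|u\|_\infty\le1/2$ and $\|u\|_2^2\le\rho$.
\end{lemma}

\begin{proof}
Fix such a $u$ and any $v\in\bbr^d$. Let $\mu_u$ be the product measure on $\{-1,1\}^d$ with mean $u$. Put $X:=\langle v,y-u\rangle$ and $G:=\{y:X\ge0\}$. Under $\mu_u$,
\[
\bbe(y_i-u_i)^4=(1-u_i^2)(1+3u_i^2)\le3\big(\bbe(y_i-u_i)^2\big)^2,
\]
and hence $\bbe X^4\le3(\bbe X^2)^2$. H\"older's inequality then gives
\begin{equation}\label{khin}
\bbe|X|\ge(\bbe X^2/3)^{1/2}.
\end{equation}
On the other hand, $\bbe|X|=2\bbe X_+\le2(\mu_u(G)\,\bbe X^2)^{1/2}$. Thus $\mu_u(G)\ge1/12$, which is also true if $X\equiv0$. By the Cauchy--Schwarz inequality, $\mu_u(G)^2\le\mu_0(G)\prod_i(1+u_i^2)$. So $\mu_0(G)\ge e^{-\rho}/144$.

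Halfspaces in $\bbr^d$ have VC dimension $d+1$. By Sauer's lemma they cut out at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ subsets of the cube. A sample of $\lceil144(d+1)^2e^\rho\rceil$ independent uniform points misses a given $G$ with probability at most $e^{-(d+1)^2}$. Hence some sample $\Y$ meets all the sets $G$. Then no hyperplane strictly separates $u$ from $\Y$.
\end{proof}

For a ranking $\sigma$ and $D>0$, define the antisymmetric matrix
\begin{equation}\label{target}
M^{\sigma,D}_{ij}:=S^\sigma_{ij}\max\{1,|\sigma_i-\sigma_j|/D\}.
\end{equation}
It equals $S^\sigma$ when $D\ge m$.

\begin{lemma}\label{lem-rank}
Let $b\le D$ be powers of two, $0<\beta\le1/6$ and $12\beta m\le D$. There is a finite set $\Y\subset\bba$ whose convex hull contains $\beta M^{\sigma,D}$ for all rankings $\sigma$, and
\begin{equation}\label{cost}
\log|\Y|\le C\Big(\beta^2mb+\beta m\log\frac Db+\frac{\beta^2m^3}{D^2}+\log m\Big).
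\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $\tau$ be uniform on $\{0,\dots,D-1\}$. For a power of two $\ell\le D$, call $\lfloor(\sigma_i+\tau)/\ell\rfloor$ the {\em $\ell$-block} of $i$. Let $S^{(\ell)}_{ij}$ be the sign of the difference between the $\ell$-blocks of $i$ and $j$. Then $S^{(1)}=S^\sigma$ and $\bbe_\tau S^{(D)}_{ij}=S^\sigma_{ij}\min\{1,|\sigma_i-\sigma_j|/D\}$. Consequently $\beta M^{\sigma,D}=\bbe_\tau[(B^1+B^2+B^3)/3]$, where
\[
B^1:=3\beta\big(S^{(1)}-S^{(b)}\big),\qquad B^2:=3\beta\big(S^{(b)}-S^{(D)}\big),\qquad B^3_{ij}:=3\beta(\sigma_i-\sigma_j)/D.
\]
For each of the three matrices we find a subset of $\bba$, independent of $\sigma$ and $\tau$, whose convex hull contains it. The set $\Y$ is their union.

{\em Short distances.} The entries of $B^1$ are at most $1/2$ in absolute value, and they vanish unless $i$ and $j$ share a $b$-block. At most $mb/2$ pairs $i<j$ do so. Apply Lemma \ref{lem-code} to the entries above the diagonal, with $\rho=5\beta^2mb$.

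{\em Long distances.} We have $B^3_{ij}=(u_i-u_j)/2$ with $u_i:=6\beta\sigma_i/D\in[0,1/2]$. Apply Lemma \ref{lem-code} with $d=m$ and $\rho=36\beta^2m^3/D^2$, and take the matrices with entries $(y_i-y_j)/2$.

{\em Intermediate distances.} Let $L:=\log_2(D/b)$. We may assume $L\ge1$, since otherwise $B^2=0$. Consider two scales $\ell$ and $\ell'=2^q\ell$. Let $d_i\in\{0,\dots,2^q-1\}$ be the $\ell$-block of $i$ modulo $2^q$. Give the $\ell'$-blocks independent uniform signs, and let $v_i$ be the sign of the $\ell'$-block of $i$. Then
\begin{equation}\label{hash}
S^{(\ell)}_{ij}-S^{(\ell')}_{ij}=\bbe_v\big[v_iv_j\sgn(d_i-d_j)\big].
\end{equation}
Indeed, both sides equal $S^{(\ell)}_{ij}$ if $i$ and $j$ share an $\ell'$-block, and both vanish otherwise.

Suppose first that $\beta L\le1/24$. Use \eqref{hash} with $q=1$ at each of the $L$ scales. Put $u_i:=v_id_i$. The matrix inside the expectation is then $uv^\top-vu^\top$. So $B^2$ is an average of matrices
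\[
\tfrac12\big((\zeta u)(\zeta v)^\top-(\zeta v)(\zeta u)^\top\big),\qquad\zeta:=\sqrt{6\beta L}\le\tfrac12.
\]
Lemma \ref{lem-code}, with $d=m$ and $\rho=6\beta Lm$, gives a set $\Y'$ whose convex hull contains $\zeta u$ and $\zeta v$. By bilinearity, it suffices to take the $|\Y'|^2$ matrices $\frac12(yy'^\top-y'y^\top)\in\bba$, $y,y'\in\Y'$.

Suppose now that $\beta L>1/24$. Put $k:=\lfloor1/(3\beta)\rfloor\ge1/(6\beta)$ and $q:=\lceil L/k\rceil\le1+6\beta L$. Split the $L$ scales into at most $k$ consecutive groups of at most $q$ scales each. Take all matrices with entries $v_iv_j\sgn(d_i-d_j)$, where $v\in\{-1,1\}^m$ and $d\in\{0,\dots,2^q-1\}^m$. This family contains $0$, and $3\beta k\le1$. By \eqref{hash}, applied to each group, its convex hull contains $B^2$. The logarithm of its size is at most $(q+1)m\le54\beta Lm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(ii)]
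Put $\beta:=2\e\le1/2$. Each set $\Y$ below is replaced by $\Y\cup(-\Y)$, so that its uniform distribution $\lambda^0$ has mean zero.

{\em Exact models.} Suppose that the convex hull of $\Y\subset\bba$ contains all the matrices $\beta S^\sigma$. Apply Lemma \ref{lem-real} to $\Y$, and let $\cQ$ consist of the $Q_\lambda$ with $\sum_\omega\lambda_\omega Y_\omega\in\beta\bba$. Then $\cP_x\subset\cG_\beta(p_x)$, and by \eqref{margin} the model dominates the sets $\cG_\beta(p_x)$. Hence $\cP_x=\cG_\beta(p_x)$ and the model is exact. By \eqref{sandwich}, $\cB_\e(p_x)\subset\cP_x\subset\cB_{2\e}(p_x)$.

It remains to choose $\Y$. If $\beta>1/144$, take all the $m!$ matrices $S^\sigma$. In this range $\log m!\le CR_{\rm dom}\le CR_{\rm exact}$. If $\beta\le1/144$, use Lemma \ref{lem-rank}. Let $D$ be the power of two in $[m,2m)$, and let $b$ be the smaller of $D$ and the power of two in $[1/\beta,2/\beta)$. For $\beta m\le1$ we have $b=D$, and the first three terms of \eqref{cost} sum to at most $3\beta^2m^2$. For $\beta m>1$ they sum to at most $3\beta m+\beta m\log(2\beta m)$. Both bounds are at most $CR_{\rm exact}$.

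{\em Dominating models.} For $\beta>1/144$ the model just constructed suffices. Let $\beta\le1/144$ and $u:=\beta m^{2/3}$.
\begin{itemize}
\item If $u\le1$, let $b=D$ be the power of two in $[m^{2/3},2m^{2/3})$. Then $12\beta m/D\le12\sqrt{\beta u}\le1$. The first three terms of \eqref{cost} sum to at most $3\beta^2m^{5/3}$.
\item If $u>1$, take powers of two $b\in[1/\beta,2/\beta)$ and $D\in[m\sqrt\beta,2m\sqrt\beta)$. Since $m\sqrt\beta=u^{3/2}/\beta$, we have $b\le D$ and $D/b\le2u^{3/2}$. Also $12\beta m/D\le12\sqrt\beta\le1$. The three terms sum to at most $3\beta m+\beta m\log(2u^{3/2})$.
\end{itemize}
Both bounds are at most $CR_{\rm dom}$. Apply Lemma \ref{lem-real} to the set given by Lemma \ref{lem-rank}, and let $\cQ$ consist of all the $Q_\lambda$. The matrix $\beta M^{\sigma,D}$ satisfies the hypothesis of \eqref{margin}. By \eqref{sandwich}, the model is $\e$-dominating.

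{\em Rectangular models.} Write the kernel $x\mapsto p_x\otimes p_x$ as a mixture, with positive weights, of at most $Nm^2$ maps $x\mapsto(i_x,j_x)$. Take $\Y\subset\{-1,1\}^{\X}$ from Lemma \ref{lem-code} with $\rho=4\e^2N$. A noise value is one of the maps together with a point $y\in\Y$. Under $Q_0$ they are independent and $y$ is uniform. The next state is $i_x$ if $y_x=1$, and $j_x$ otherwise.

Take any $q_x\in\cB_\e(p_x)$, $x\in\X$, and write $q_x(i)=p_x(i)(1+h^x_i)$ with $|h^x_i|\le\e$. Keep the distribution of the map. Conditionally on the map, give $y$ a distribution on $\Y$ with $\bbe[y_x]=h^x_{i_x}-h^x_{j_x}$ for all $x$. This is possible by Lemma \ref{lem-code}. As in \eqref{sandwich}, the resulting $Q$ has $P^Q_x=q_x$ for all $x$. Hence $\cQ:=\{Q:P^Q_x\in\cB_\e(p_x)\text{ for all }x\}$ defines a rectangular model with marginals $\cB_\e(p_x)$, and $\log|\Xi|\le C(\e^2N+\log(Nm))$.
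\end{proof}

\section{Risk averse setting}\label{sec-risk}

So far the set $\cQ$ was ours to choose. In risk averse control it is prescribed. Let $\R$ be a law invariant coherent risk measure. On a finite space with reference distribution $P$ it has the form $\R_P(Z)=\max_{Q\in\cM_P}\bbe_Q[Z]$, with $\cM_P$ convex and closed. Given a realization, we take $\cQ:=\cM_{Q_0}$.

\begin{assumption}\label{as-risk}
There are $\kappa\in(0,1]$ and $\Gamma>1$ such that $\cB_\kappa(P)\subset\cM_P\subset\{Q:Q\le\Gamma P\}$ for every finitely supported $P$.
\end{assumption}

The Average Value-at-Risk $\avr_\alpha$, $\alpha\in(0,1)$, satisfies this with $\Gamma=1/\alpha$ and $\kappa=\min\{1,\Gamma-1\}$. Its nontrivial mixtures with the expectation satisfy it as well.

For $\theta\in[0,1]$, let $W^\theta_t$ be the value functions of the nested risk averse MDP \cite{ruszczynski} with the risk measure $(1-\theta)\bbe+\theta\R$. They solve \eqref{dyn} for the sets $\cM^\theta_x:=(1-\theta)p_x+\theta\cM_{p_x}$. Assumption \ref{as-risk} gives
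\begin{equation}\label{boxes}
\cB_{\theta\kappa}(p_x)\subset\cM_x^\theta\subset\cB_{\theta\Gamma}(p_x).
\end{equation}
By law invariance, $\max_{Q\in\cQ}\langle P^Q_x,V\rangle=\R_{p_x}(V)$. Hence $\overline W_t=W^1_t$ for {\em every} realization, so the non-randomized dynamic equations do not see the choice of the state equation. The static formulation does, and the next theorem says how large a share $\theta$ of the risk aversion it can retain.

\begin{theorem}\label{th-risk}
Suppose that Assumption {\rm\ref{as-risk}} holds.
\begin{itemize}
\item[{\rm (i)}] Let every stage have at most $m$ next states, and put $\theta:=\kappa\,m^{-5/6}/(16\Gamma)$. The reference kernels have realizations, independent of $\R$, such that for every horizon, all costs and all $\nu$,
\[
\langle\nu,W_1^\theta\rangle\le\Dual\le\Static\le\Game\le\langle\nu,W^1_1\rangle.
\]
\item[{\rm (ii)}] There is a universal constant $C_2$ such that the following holds for
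\[
\theta:=C_2\,\kappa^{-1}(\log\Gamma)^{1/2}\,m^{-5/6}
\]
and all $m$ large enough in terms of $\kappa$ and $\Gamma$. For every realization of the kernel \eqref{hard}, there are $c_1,c_2$ and $\nu$ such that the problem with $T=1$ has $\Static<\langle\nu,W^\theta_1\rangle$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a stage. By adding unreachable states, we may assume that it has $m$ next states. Let $\Omega$ be the disjoint union of the cubes $\{-1,1\}^{m(m-1)/2}$ and $\{-1,1\}^m$. Let $\lambda^0$ spread mass $1/2$ uniformly over each. To a point $y$ of the first cube, assign the matrix in $\bba$ that has $y$ above the diagonal. To a point $y$ of the second, assign the matrix with entries $(y_i-y_j)/2$. Take the realization of Lemma \ref{lem-real}.

For $y$ uniform on a cube, consider the set of vectors $\bbe[h(y)y]$, where $h$ is odd and $|h|\le1$. It is convex and compact, with support function $v\mapsto\bbe|\langle v,y\rangle|$. By \eqref{khin} with $u=0$, it contains the Euclidean ball of radius $1/\sqrt3$.

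Put $\beta:=m^{-5/6}/8$ and $D:=m^{2/3}$. For a ranking $\sigma$ we have
\[
\beta M^{\sigma,D}_{ij}=\frac12B_{ij}+\frac12\cdot\frac{u_i-u_j}2,\qquad
B_{ij}:=2\beta S^\sigma_{ij}\Big(1-\frac{|\sigma_i-\sigma_j|}D\Big)_+,\qquad u_i:=\frac{4\beta\sigma_i}D.
\]
Here $\sum_{i<j}B_{ij}^2\le4\beta^2mD=1/16$ and $\|u\|_2^2\le16\beta^2m^3/D^2=1/4$. So there is $h:\Omega\to[-1,1]$, odd on each cube, with $\sum_\omega\lambda^0_\omega h(\omega)Y_\omega=\beta M^{\sigma,D}$.

Put $\lambda_\omega:=\lambda^0_\omega(1+\kappa h(\omega))$. This is a probability vector, $Q_\lambda\in\cB_\kappa(Q_0)\subset\cQ$, and $\sum_\omega\lambda_\omega Y_\omega=\kappa\beta M^{\sigma,D}$. By \eqref{margin} and \eqref{sandwich}, the model is $(\kappa\beta/2)$-dominating. Since $\kappa\beta/2=\theta\Gamma$, \eqref{boxes} shows that it dominates the sets $\cM^\theta_x$. The claim follows from Proposition \ref{pr-values}(i).

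(ii) Put $\e:=\theta\kappa$. For large $m$ we have $m\ge m_0$, $\theta\le1$ and $\e m^{2/3}\le1$. Suppose that the model dominates the sets $\cM_x^\theta$. By \eqref{boxes} it is $\e$-dominating. Every $Q\in\cQ$ has $\KL(Q\|Q_0)\le\log\Gamma$, so Theorem \ref{th-main}(i) gives
\[
\log\Gamma\ge\frac{\e m\log(1+\e m^{2/3})}{C}\ge\frac{\log2}{C}\,\e^2m^{5/3}=\frac{C_2^2\log2}{C}\,\log\Gamma.
\]
This is false once $C_2$ is large enough. It remains to apply Proposition \ref{pr-values}(ii).
\end{proof}

\begin{remark}
{\rm
Read \eqref{hard} as a stage with $m^2$ states and one action, and let $J_0$ be the risk neutral value. Then part (ii) says that
\[
\Static-J_0<\theta\,(\Game-J_0).
\]
That is, the static formulation charges only a fraction $O(m^{-5/6})$ of the risk premium of the game. The proof uses the upper inclusion of Assumption \ref{as-risk} only through $r(\cQ)\le\log\Gamma$. Part (ii) therefore also covers Kullback--Leibler and $\chi^2$ balls of fixed radius.
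}\hfill$\square$
\end{remark}

\begin{remark}
{\rm
The loss in part (ii) arises because the state equation is fixed before the costs. Suppose instead that the costs are known and $\R=\avr_\alpha$. Sort the next states by $W^1_{t+1}$, and sample all rows by inverse transform from one uniform variable on $(0,1)$, discretized at the breakpoints and at $1-\alpha$. Conditioning this variable on $(1-\alpha,1)$ is the worst case for all state-action pairs at once. Hence $\Static=\langle\nu,W_1^1\rangle$. This is the mechanism behind the monotone models of \cite{BG}.
}\hfill$\square$
\end{remark}

\section{Conclusions}

The difference between the SOC and MDP frameworks pointed out in \cite{LS} can be removed by a suitable state equation, and we have determined the worst-case price of doing so. For costs that depend on states and actions only, every kernel has an SOC model with nontrivial ambiguity whose static formulation is equivalent to the game, has no duality gap, and is solved by the non-randomized dynamic equations. Such a model can be far smaller than a rectangular one. At a fixed level of ambiguity, however, the kernel of Example \ref{ex} forces it to have as many noise values, on the logarithmic scale, as there are rankings of the next states. If the ambiguity set is prescribed by a risk measure satisfying Assumption \ref{as-risk}, then in the worst case the best state equation chosen before the costs retains a share of order $m^{-5/6}$ of the risk aversion. Particular kernels, or restricted classes of costs such as monotone ones, may admit much better models.

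\end{document}
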